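\documentclass[conference,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\e{\varepsilon}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}

\title{Exact Linear Programming Bounds for Long\\ Almost-Balanced Binary Codes of Large Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimum of Delsarte's linear program for binary codes of length $n$ with all distances between $d$ and $n-d$, where $n$ and $d$ are even. Guruswami and Riazanov found this optimum for $d\ge(n-\sqrt n)/2+1$. For every $\e>0$ and all large $n$, we find it \emph{exactly} for $n/2-(1-\e)n^{3/4}\le d\le n/2$. It is given by a discrete version of Levenshtein's polynomial.

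We also prove that the threshold $n/2-n^{3/4}$ is sharp for this formula. When $d=n/2-(c+o(1))n^{3/4}$ and $n-2d$ stays away from the largest zeros of the Krawtchouk polynomials, the optimum is $\Phi(c^4)+o(1)$ times the formula. Here $\Phi$ is the value of an extremal problem for the Poisson distribution, and $\Phi(c^4)<1$ for $c>1$.
\end{abstract}

\section{Introduction}

A binary code of block length $n$ is \emph{almost-balanced} with distance $d$ if the distance between any two distinct codewords lies in $[d,n-d]$. We write $B(n,d)$ for the largest size of such a code. Adjoining complements shows that $2B(n,d)$ is the largest size of a self-complementary code of distance $d$. Delsarte's linear program (LP)~\cite{Delsarte} gives an upper bound $B(n,d)\le B_{LP}(n,d)$. Any dual feasible solution bounds $B_{LP}(n,d)$ from above, but to know what the method can prove one needs a matching primal solution.

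For ordinary codes of fixed relative distance, the exponential rate of the LP is now known. The MRRW bounds~\cite{MRRW} were improved in~\cite{OpenAI,AG}, and Salmon~\cite{Salmon} determined the rate, superseding the lower bound of Samorodnitsky~\cite{Sam}. These results hold up to factors $2^{o(n)}$. We are concerned with distances so close to $n/2$ that the optimum itself is $2^{o(n)}$. In this regime Guruswami and Riazanov~\cite{GR} proved that
\begin{equation}\label{eq:GR}
B_{LP}(n,d)=\frac{4d(n-d)}{n-(n-2d)^2}\qquad\text{for even $n,d$ with }\ \frac{n-\sqrt n}{2}+1\le d\le\frac n2 ,
\end{equation}
which is the Grey--Rankin bound. At smaller distances there are upper bounds due to Levenshtein~\cite{Lev95,Lev98}, and refinements of them~\cite{BDS,BDHSS} whose feasibility and optimality have mostly been checked numerically. We compare with these in Section~\ref{sec:exact}.

We prove two results, both for even $n$ and $d$.
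\begin{enumerate}
\item We define a number $L(n,d)$ by a polynomial whose roots are allowed distances, arranged in adjacent pairs. Theorem~\ref{thm:exact} shows that $B_{LP}(n,d)=B_{LP}(n-1,d-1)=L(n,d)$ whenever $0\le n/2-d\le(1-\e)n^{3/4}$ and $n\ge n_0(\e)$. The degree of the polynomial grows to about $2\sqrt n$ in this range, and \eqref{eq:GR} is the case of degree two.
\item For $n/2-d=(c+o(1))n^{3/4}$ with any fixed $c>0$, Theorem~\ref{thm:beyond} gives $B_{LP}(n,d)$ up to a factor $1+o(1)$, outside an arbitrarily small fraction of the distances. For $c>1$ the value is smaller than $L(n,d)$ by a constant factor, so neither the exponent $3/4$ nor the constant $1$ in the first result can be improved.
\end{enumerate}
Unlike \eqref{eq:GR}, our results need $n$ to be large, and we do not compute $n_0(\e)$. We do not obtain exact values when $n-d$ is odd.

\section{Krawtchouk polynomials and the almost-balanced LP}

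In length $m$ we use the variable $t=m-2u$ in place of the distance $u$. The Krawtchouk polynomials are defined by
\begin{equation}\label{eq:gen}
\sum_{r\ge0}K^{(m)}_r(t)z^r=(1+z)^{(m+t)/2}(1-z)^{(m-t)/2}.
\end{equation}
Let $\E_mp$ be the mean of $p(t)$ when $t$ is a sum of $m$ independent uniform signs, and let $(m)_j=m(m-1)\cdots(m-j+1)$.

From now on $n$ and $d$ are even, and
\[
s=n-2d,\qquad N=n-2,\qquad \cL=n+4\mathbb Z,\qquad \Lambda=\cL\cap[0,s].
\]
Note that $\cL=-\cL$, $\max\Lambda=s$ and $\min\Lambda\in\{0,2\}$. Put $\ip pq=\E_N[pq]$ and $\|p\|^2=\ip pp$. We abbreviate
\[
K_r=K_r^{(n)},\quad q_j=j!\,K_j^{(N)},\quad b_j=j(N-j+1),\quad a_j=\sqrt{b_j},\quad H_j=j!\,(N)_j,\quad h_j=q_j/\sqrt{H_j},
\]
and let $x_j$ be the largest zero of $q_j$. The first fact lists standard identities (see~\cite{MS,Lev95}), all of which follow from~\eqref{eq:gen}.

\begin{fact}\label{f:basic}
The polynomial $K_r$ has the parity of $r$, and $K_r(n)=\binom nr$, $\E_n[K_rK_{r'}]=\delta_{rr'}\binom nr$, $K_{n-r}(n-2u)=(-1)^uK_r(n-2u)$. The $h_j$ are orthonormal. The $q_j$ are monic, with $q_{j+1}=tq_j-b_jq_{j-1}$. Hence $th_j=a_{j+1}h_{j+1}+a_jh_{j-1}$, and the squares of the positive zeros of $q_j$ sum to $b_1+\dots+b_{j-1}$. The corresponding statements hold in every length. Moreover,
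\begin{gather}
\E_n[(n^2-t^2)p]=n(n-1)\E_Np,\qquad K_r^{(N)}=\sum_{i\ge0}K_{r-2i},\qquad \frac{d}{dt}K^{(N)}_r=\sum_{i\text{ odd}}\frac1iK^{(N)}_{r-i},\label{eq:ids}\\
q_iq_j=\sum_{u\ge0}u!\binom iu\binom ju(N-i-j+2u)_u\;q_{i+j-2u}\qquad(i+j\le N).\label{eq:lin}
\end{gather}
\end{fact}

\begin{fact}\label{f:lattice}
If $\deg p<N$ and $p\ge0$ on $\cL$, then $\E_Np\ge0$.
\end{fact}
Indeed, $p$ is orthogonal to $K_N^{(N)}(N-2u)=(-1)^u$, so conditioning on $t\in\cL$ does not change its mean.

\begin{fact}\label{f:bern}
If $\deg p\le j\le N/10$, then $\|tp\|\le2a_{j+1}\|p\|$ and $\|p'\|\le2\sqrt{j/(N-j+1)}\,\|p\|$.
\end{fact}
The first bound follows from the recurrence. For the second, \eqref{eq:ids} writes differentiation in the basis $(h_r)$ as a sum over odd $i$ of weighted shifts, of norm at most $(j/(N-j+1))^{i/2}$.

\begin{fact}\label{f:zeros}
Let $2\le j\le N/10$.
\begin{itemize}
\item[(a)] $x_j=\max\{\ip{tp}p/\|p\|^2:\deg p<j\}$, and $\|tp\|\le x_j\|p\|$ if $\deg p\le j-2$. Also $a_{j-1}\le x_j\le2a_{j-1}$, and $x_j^2=(4+o(1))jN$ if $j\to\infty$ with $j=o(N)$.
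\item[(b)] $N/3\le x_{j+1}^2-x_j^2\le6N$.
\end{itemize}
\end{fact}
\begin{IEEEproof}
The zeros of $q_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_1<\dots<a_{j-1}$. This gives (a); for the asymptotic lower bound, test on the indicator vector of the last $\lfloor\sqrt j\rfloor$ coordinates.

For $i<j$ we have $b_{i+1}/b_i\ge1+1/(2i)$. Shifting the nonnegative top eigenvector by one coordinate gives $x_{j+1}^2\ge(1+\frac1{2(j-1)})x_j^2\ge x_j^2+N/3$. On $[x_j,\infty)$, \eqref{eq:ids} gives $q_{j+1}'\ge0$ and $q_{j+1}''\ge j(j+1)q_{j-1}(x_j)>0$. Since $q_{j+1}(x_j)=-b_jq_{j-1}(x_j)$, Taylor's formula yields $(x_{j+1}-x_j)^2\le2N/(j+1)$. Finally $x_{j+1}+x_j\le4\sqrt{jN}$.
\end{IEEEproof}

\smallskip
For any length and distance, $B_{LP}(n,d)$ is the value of the program
\begin{equation}\label{eq:LP}\tag{$\mathcal{BP}$}
\max\ \sum_uy_u\quad\text{s.t.}\quad y\ge0,\quad y_0=1,\quad y_u=0\ \ (u\notin\{0\}\cup[d,n-d]),\quad\sum_uy_uK_r(n-2u)\ge0\ \ (0\le r\le n).
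\end{equation}
We simplify it by the usual parity extension and by the symmetrization used in~\cite{GR}. Call a probability measure $\nu$ on $\Lambda\cup\{n\}$ \emph{feasible} if $\nu(\{n\})>0$ and $\int K_r\,d\nu\ge0$ for all even $r\le n/2$.

\begin{lem}\label{lem:reduce}
For even $n,d$ with $2\le d\le n/2$, we have $B_{LP}(n,d)=B_{LP}(n-1,d-1)=\max\{1/\nu(\{n\}):\nu\text{ feasible}\}$.
\end{lem}
\begin{IEEEproof}
By averaging over permutations of coordinates, \eqref{eq:LP} is equivalent to maximizing $\sum g$ over functions $g\ge0$ on $\mathbb F_2^n$ with $\widehat g\ge0$ and $g(0)=1$, supported on weights in $\{0\}\cup[d,n-d]$. Pushing $g$ forward by a linear map preserves its sum and both positivity conditions. Deleting a coordinate therefore gives a solution for $(n-1,d-1)$. Appending a parity bit to any solution for $(n-1,d-1)$ gives a solution for $(n,d)$ supported on even weights. So the two values agree, and we may require $y_u=0$ for odd $u$.

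Constraints $r$ and $n-r$ now coincide. Replacing $y_u$ and $y_{n-u}$ by their average for $d\le u\le n-d$ preserves the even constraints and turns the odd ones into $\binom nr\ge0$. Let $\nu$ be the image of $y/\sum y_u$ under $u\mapsto|n-2u|$. Every feasible $\nu$ arises in this way.
\end{IEEEproof}

\smallskip
Call an even polynomial $F$ a \emph{certificate} if $\deg F\le n/2$, $F\le0$ on $\Lambda$, $\E_NF>0$, and $\ip F{h_r}\ge0$ for all $r$. By \eqref{eq:ids}, such an $F$ has nonnegative coefficients in the basis $(K_r)$, with constant term $\E_nF\ge\E_NF$. For feasible $\nu$ we get $\E_nF\le\int F\,d\nu\le F(n)\nu(\{n\})$. Thus
\begin{equation}\label{eq:weak}
B_{LP}(n,d)\le F(n)/\E_nF\le F(n)/\E_NF.
\end{equation}

\section{Exact LP bound for distances above $n/2-n^{3/4}$}\label{sec:exact}

For $Z\subseteq\Lambda$ let $f_Z(t)=\prod_{z\in Z}(t^2-z^2)$, and call $Z$ \emph{admissible} if $f_Z\le0$ on $\Lambda$. Counting negative factors shows that $Z=\{z_1>\dots>z_j\}$ is admissible exactly when
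\begin{equation}\label{eq:pairs}
z_1=s,\qquad z_{2i+1}=z_{2i}-4\quad(2\le 2i<j),\qquad z_j=\min\Lambda\ \text{ if $j$ is even}.
\end{equation}
Let $k$ be the least size of an admissible set with $\E_Nf_Z>0$. If $s=o(n)$ and $n$ is large then $k$ exists, because $Z=\Lambda$ qualifies by the argument for Fact~\ref{f:lattice}. Fix an admissible $Z$ of size $k$ that maximizes $\E_Nf_Z$, and put
\[
f=f_Z,\qquad\Delta=\E_Nf>0,\qquad L(n,d)=\frac{f(n)}{\E_nf}.
\]

\begin{thm}\label{thm:exact}
For every $\e\in(0,1)$ there is $n_0$ with the following property. If $n\ge n_0$ and $d$ are even and $n/2-(1-\e)n^{3/4}\le d\le n/2$, then
\[
B_{LP}(n,d)=B_{LP}(n-1,d-1)=L(n,d).
\]
\end{thm}

If $s^2<N$, then $Z=\{s\}$ and $L(n,d)=(n^2-s^2)/(n-s^2)$, which is \eqref{eq:GR}. The next case is $Z=\{s,z\}$ with $z=\min\Lambda$. It gives
\[
B_{LP}(n,d)=\frac{(n^2-s^2)(n^2-z^2)}{(n-s^2)(n-z^2)+2n(n-1)}\qquad\text{for large $n$ and }\ N\le s^2<N+\frac{2N(N-1)}{N-z^2}.
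\]

Levenshtein's polynomials~\cite{Lev95,Lev98} take the form $(t^2-s^2)g(t)^2$ in this setting. The idea of replacing each double root by two adjacent allowed distances appears in Boyvalenkov, Danev and Stoyanova~\cite{BDS}, and in~\cite{BDHSS} for codes with given minimum and maximum distance. In~\cite{BDS} feasibility is proved for degree three, and there is numerical evidence that each fixed degree attains the full LP bound at large lengths. Theorem~\ref{thm:exact} proves a statement of this kind for the almost-balanced LP, with degree growing in $n$. Our pairs are chosen by an extremal property, not by rounding Levenshtein's roots. The pattern \eqref{eq:pairs} and Lemma~\ref{lem:quad} belong to the theory of discrete moment problems~\cite{Prekopa}, where the effect of moving roots to integers was studied in~\cite{PYY}. The integrals in Lemma~\ref{lem:primal} are discrete versions of the test functions of~\cite{BDB,BD}.

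As in~\cite{GR}, we exhibit primal and dual solutions of equal value. In the rest of the paper we consider an arbitrary sequence of even pairs $(n,d)$ with $n\to\infty$ and $0\le s=O(n^{3/4})$. Asymptotic notation refers to this sequence, and all claims are for large $n$. By passing to subsequences we may assume that $k$ is either bounded or tends to infinity.

\smallskip
Let $\cM_j$ be the set of probability measures on $\Lambda$ that agree with $\E_N$ on even polynomials of degree less than $2j$.

\begin{lem}\label{lem:quad}
There is $\sigma\in\cM_k$ supported on $Z$. For each $1\le j\le k$ there is $\sigma_j\in\cM_j$ supported on a set $Z_j$ of size $j$ with $f_{Z_j}\ge0$ on $\Lambda$.
\end{lem}
\begin{IEEEproof}
Clearly $\cM_1\ne\emptyset$. Suppose $\cM_j\ne\emptyset$ for some $j\le k\le|\Lambda|$, and let $[m_-,m_+]$ be the range of the $2j$-th moment on $\cM_j$. By LP duality, $m_+$ is the minimum of $\E_Np$ over even $p$ of degree less than $2j$ with $p\ge t^{2j}$ on $\Lambda$. This polyhedron lies in $\mathbb R^j$ and contains no line, so the minimum is attained at a vertex. There $t^{2j}-p$ has $j$ zeros in $\Lambda$. Hence
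\[
\E_Nt^{2j}-m_+=\max\{\E_Nf_Y:\ Y\text{ admissible},\ |Y|=j\}.
\]
In the same way, $\E_Nt^{2j}-m_-=\E_Nf_{Z_j}$ for some $Z_j$ of size $j$ with $f_{Z_j}\ge0$ on $\Lambda$. By complementary slackness, a measure $\sigma_j$ attaining $m_-$ is supported on $Z_j$. The polynomial $f_{Z_j}$ is nonnegative on all of $\cL$, so $m_-\le\E_Nt^{2j}$ by Fact~\ref{f:lattice}. If $j<k$, then also $\E_Nt^{2j}\le m_+$ by the choice of $k$, so $\cM_{j+1}\ne\emptyset$. If $j=k$, a measure $\sigma$ attaining $m_+$ is supported on $Z$.
\end{IEEEproof}

\smallskip
When integrating a function that is not even, we split each mass of $\sigma$ or $\sigma_j$ equally between $z$ and $-z$. Then
\begin{equation}\label{eq:exact}
\E_Np-\int p\,d\sigma=\Delta\cdot(\text{coefficient of $t^{2k}$ in $p$})\qquad(\deg p\le2k).
\end{equation}
By Fact~\ref{f:zeros}(a) this gives $x_k\le s$, and hence $k=O(\sqrt n)$. Put
\[
\kappa=\sqrt{\frac{k+1}{N-k}}=o(1),\qquad\theta=\frac{\Delta}{H_k},\qquad\gamma=\frac{\Delta}{\sqrt{H_{k+1}H_{k-1}}}=\frac{a_k}{a_{k+1}}\,\theta.
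\]
Taking $p=q_k^2$ in \eqref{eq:exact} shows that $0<\gamma\le\theta\le1$.

The following estimate lets us work without knowing where the points of $Z$ are. Let $\deg p\le k+1$, and suppose every point of $\Omega\subseteq\pm Z$ is within distance $4$ of a root of $p$. Taylor's formula gives $|p|\le\sum_{i\ge1}4^i|p^{(i)}|/i!$ on $\Omega$. For $i\ge1$, \eqref{eq:exact} and Fact~\ref{f:bern} give $\|p^{(i)}\|_{L^2(\sigma)}\le\|p^{(i)}\|\le(2\kappa)^i\|p\|$. Therefore
\begin{equation}\label{eq:small}
\|p\mathbf 1_\Omega\|_{L^2(\sigma)}\le(e^{8\kappa}-1)\|p\|\le9\kappa\|p\|.
\end{equation}

We now split the pairs in \eqref{eq:pairs}. For odd $k$ let
\[
G_1=\prod_{2\le2i<k}(t^2-z_{2i}^2),\qquad G_2=\prod_{2\le2i<k}(t^2-z_{2i+1}^2).
\]
For even $k$, multiply these products by $t-z_k$ and $t+z_k$ respectively. Put $A_\iota=(t^2-s^2)G_\iota$ for $\iota=1,2$. Then $G_\iota$ is monic of degree $k-1$, and
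\[
f=A_1G_2,\qquad(t^2-s^2)f=A_1A_2.
\]
Every point of $\pm Z$ is within $4$ of a root of $A_\iota$. Every such point other than $\pm s$ is within $4$ of a root of $G_\iota$.

\begin{lem}\label{lem:local}
\begin{itemize}
\item[(a)] $\|A_\iota/\sqrt{H_{k+1}}-h_{k+1}-\gamma h_{k-1}\|=O(\kappa)$ for $\iota=1,2$.
\item[(b)] $s\le(2+o(1))a_{k+1}$. If $k\to\infty$, then $s^2=(4+o(1))kN$.
\item[(c)] $\sum_{z\in Z}z^2=k^2N+O(kN)$.
\item[(d)] $\E_nf=(1+o(1))H_k\big(\theta+\frac{k+1}n\big)$ and $L(n,d)=(1+o(1))\binom nk\big/\big(\theta+\frac{k+1}n\big)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) Let $A=A_\iota/\sqrt{H_{k+1}}$. Its coefficient on $h_{k+1}$ is $1$. The roots of $A_\iota$ sum to $0$ or $\pm2$, so its coefficient on $h_k$ has absolute value at most $2/a_{k+1}\le2\kappa$. If $\deg p\le k-1$, then \eqref{eq:exact} gives $\ip{A-\gamma h_{k-1}}p=\int Ap\,d\sigma$. By \eqref{eq:small} this is at most $9\kappa\|A\|\|p\|$ in absolute value. So the norm in (a) is at most $2\kappa+9\kappa\|A\|$. This forces $\|A\|\le2$ and proves (a).

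(b) Fix $\zeta>0$ and suppose $s\ge(2+\zeta)a_{k+1}$. By induction, the recurrence gives $h_{j+1}(s)\ge(1+\zeta)h_j(s)>0$ for $j\le k$. Then (a) gives $A(s)\ge(1-O_\zeta(\kappa))h_{k+1}(s)>0$, although $A(s)=0$. The second claim follows because $s\ge x_k$.

(c) The coefficient of $t^k$ in $A_\iota$ is $O(1)$. By (a), the coefficient of $t^{k-1}$ is $-\sum_{j\le k}b_j+O(a_ka_{k+1})=-k^2N/2+O(kN)$. Now use that the coefficient of $t^{2k}$ in $A_1A_2$ is $-s^2-\sum_Zz^2$.

(d) By \eqref{eq:ids}, $(n^2-s^2)\E_nf=n(n-1)\Delta+\E_n[A_1A_2]$. The mean $\E_np$ is an average of $\E_Np(t)$ and $\E_Np(t\pm2)$. Taylor's formula and Fact~\ref{f:bern} give $\|A_\iota(t\pm2)-A_\iota(t)\|=O(\kappa)\|A_\iota\|$. Hence $\E_n[A_1A_2]=H_{k+1}(1+\gamma^2+O(\kappa))$. Since $\gamma^2(k+1)/n=o(\theta)$, the first formula follows. By (c), $f(n)=n^{2k}e^{-k^2/n+o(1)}$. Both $(N)_k$ and $(n)_k$ equal $n^ke^{-k^2/(2n)+o(1)}$, so $f(n)/H_k=(1+o(1))\binom nk$.
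\end{IEEEproof}

\smallskip
We also need to control the coefficients of $G_2$. The proof of the next lemma comes after its application.

\begin{lem}\label{lem:beta}
Write $G_2=\sqrt{H_{k-1}}\sum_{i\ge0}\beta_ih_{k-1-i}$, where $\beta_0=1$ and $\beta_i=0$ for $i\ge k$. Then $|\beta_i|=O(1.01^i)$ uniformly in $i$, and $\beta_i\ge-o(1)$ for each fixed $i$. If $k\to\infty$, then $\sum_i\beta_i^2\to\infty$.
\end{lem}

\begin{lem}\label{lem:dual}
The polynomial $f$ is a certificate. More precisely:
\begin{itemize}
\item[(a)] Let $F$ be even, with $\deg F\le n/2$, $F\le0$ on $\Lambda$, $F\ge0$ on $(s,\infty)$ and $\E_NF>0$. Then $\ip F{h_r}>0$ for all even $r\le k/9$.
\item[(b)] Uniformly over even $r\in[k/10,2k]$, we have $\ip f{h_r}=\Theta\Big(\sqrt{H_{k+1}H_{k-1}}\binom k{r/2}\binom r{r/2}^{1/2}\Big)$, and in particular $\ip f{h_r}>0$.
\item[(c)] If $k\to\infty$ and $m\ge0$ is fixed, the coefficient of $q_{2k-2m}$ in $f$ is $(1+o(1))(k^2N)^m/m!$.
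\end{itemize}
\end{lem}
\begin{IEEEproof}
As $f$ is even, the first claim follows from (a) and (b).

(a) We may assume $r\ge2$. Then $2x_r^2\le8(r-1)N\le b_{k-1}\le s^2$. So each factor $t^2-\xi$ of $q_r$ satisfies $|t^2-\xi|\le s^2-\xi$ for $|t|\le s$. It follows that $h_r(s)>0$, that $h_r(t)\le h_r(s)$ for $|t|\le s$, and that $h_r(t)\ge h_r(s)$ for $|t|\ge s$. Thus $F\cdot(h_r-h_r(s))\ge0$ on $\cL$, and Fact~\ref{f:lattice} gives $\ip F{h_r}\ge h_r(s)\E_NF$.

(b) For $i,j\le k+1$ let $T(i,j)=\ip{h_ih_j}{h_r}$. By \eqref{eq:lin}, $T(i,j)=0$ unless $u=(i+j-r)/2$, $v=i-u$ and $w=j-u$ are nonnegative integers. In that case $v+w=r$. Since $(N)_m=\Theta(N^m)$ for $m=O(\sqrt N)$, we then have
\[
T(i,j)=\Theta(T_0(i,j)),\qquad T_0(i,j)=\frac{\sqrt{i!\,j!\,r!}}{u!\,v!\,w!}=\left[\binom{u+v}u\binom{u+w}u\binom rv\right]^{1/2}.
\]
Log-concavity in $v$ gives $T_0(i,j)\le\binom{u+r/2}u\binom r{r/2}^{1/2}$. The largest relevant value of $u$ is $k-r/2$, and each decrease of $u$ by one multiplies this bound by at most $1-r/(2k)$. On the other hand,
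\[
T_0(k+1,k-1)=\sqrt{\frac{k+1}k}\cdot\frac r{r+2}\binom k{r/2}\binom r{r/2}^{1/2},
\]
and $r\ge2$. Therefore the ratios $\tau_{il}=T(k+1-i,k-1-l)/T(k+1,k-1)$ satisfy
\begin{equation}\label{eq:tau}
0\le\tau_{il}\le C\Big(1-\frac r{2k}\Big)^{(i+l)/2}\le C\cdot1.02^{-i-l}
\end{equation}
for a constant $C$. Write $A_1=\sqrt{H_{k+1}}\sum_i\alpha_ih_{k+1-i}$. Then
\[
\ip f{h_r}=\ip{q_{k+1}q_{k-1}}{h_r}\sum_{i,l\ge0}\alpha_i\beta_l\tau_{il}.
\]
The term $i=l=0$ of the sum is $1$. By Lemmas~\ref{lem:local}(a) and~\ref{lem:beta}, every other fixed term is at least $-o(1)$. All terms are $O(1.01^l\cdot1.02^{-i-l})$, which is summable. So the sum lies between $1-o(1)$ and $O(1)$, uniformly in $r$.

(c) Here $1-r/(2k)=m/k\to0$, so the sum tends to $1$ by \eqref{eq:tau}. Now apply \eqref{eq:lin} to $q_{k+1}q_{k-1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:beta}]
Write $A_2=\sqrt{H_{k+1}}\sum_i\alpha_ih_{k+1-i}$, and set $\beta_i=0$ for $i<0$. Comparing coefficients of $h_j$ in $A_2=(t^2-s^2)G_2$, where $j=k+1-i\ge0$, gives
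\begin{equation}\label{eq:rec}
a_{j-1}a_j\beta_i+(b_j+b_{j+1}-s^2)\beta_{i-2}+a_{j+1}a_{j+2}\beta_{i-4}=a_ka_{k+1}\alpha_i,
\end{equation}
with the first term absent for $j\le1$. In particular $\beta_1=O(\kappa)$, which settles $k\le2$.

For $k\ge3$ let $S=(\ip{t^2h_i}{h_j})_{i,j\le k-3}$. This matrix has nonnegative entries, and $\|S\|\le x_{k-1}^2\le s^2-N/3$ by Fact~\ref{f:zeros}. So $(s^2I-S)^{-1}=\sum_mS^m/s^{2m+2}$ has nonnegative entries and norm at most $3/N$. By Lemma~\ref{lem:local}(a), the equations \eqref{eq:rec} with $j\le k-3$ read
\[
(s^2I-S)(\beta_{k-1-j})_{j\le k-3}=a_{k-2}a_{k-1}\mathbf e_{k-3}+(\text{a vector of norm }O(\kappa kN)),
\]
where $\mathbf e_{k-3}$ is a standard basis vector. Hence $|\beta_i|=O(k)$ and $\beta_i\ge-O(\kappa k)$ for all $i$. This proves the lemma for bounded $k$.

Let $k\to\infty$. For $i>\sqrt k$ we already have $|\beta_i|=O(i^2)$. For $2\le i\le\sqrt k$, Lemma~\ref{lem:local}(b) turns \eqref{eq:rec} into
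\[
\beta_i=(2+o(1))\beta_{i-2}-(1+o(1))\beta_{i-4}+(1+o(1))\alpha_i,
\]
uniformly in $i$. The limiting transfer matrix $\left(\begin{smallmatrix}2&-1\\1&0\end{smallmatrix}\right)$ has spectral radius $1$, so some operator norm of it is below $1.01$. The $\alpha_i$ are bounded, and so $|\beta_i|=O(1.01^i)$. Finally $\alpha_2=\gamma+o(1)$ and $\alpha_i=o(1)$ for $i\ge3$. For fixed $m$, induction gives $\beta_{2m}=m+1+\gamma m+o(1)$ and $\beta_{2m+1}=o(1)$. The remaining claims follow.
\end{IEEEproof}

\smallskip
We turn to the primal solution. For a probability measure $\omega$ on $\Lambda$ define
\[
\nu_\omega=\frac{n(n-1)}{n^2-t^2}\,\omega+\rho(\omega)\,\delta_n,
\]
where the real number $\rho(\omega)$ makes the total mass $1$. This is affine in $\omega$. Writing an even polynomial as $P(n)+(n^2-t^2)\widetilde P$ and using \eqref{eq:ids}, we obtain
\begin{equation}\label{eq:nuexact}
\int P\,d\nu_\omega=\E_nP\qquad\text{for }\omega\in\cM_j\text{ and even $P$ of degree at most }2j.
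\end{equation}
Taking $P=f$ gives $\rho(\sigma)=1/L(n,d)$, which is positive by Lemma~\ref{lem:local}(d).

The constraints of high degree follow from the mass at $n$ alone. Put
\[
m_1=2+\lceil10(k+1)/\ln n\rceil,\qquad r_1=2k+2+2m_1.
\]

\begin{lem}\label{lem:high}
If $\nu$ is a probability measure on $\Lambda\cup\{n\}$ with $\nu(\{n\})\ge1/(2L(n,d))$, then $\int K_r\,d\nu\ge0$ for $r_1\le r\le n/2$.
\end{lem}
\begin{IEEEproof}
Let $\rho=\nu(\{n\})$. By the entropy bound for binomial coefficients, a sum of $n$ signs takes a given value $t\in\Lambda$ with probability at least $e^{-t^2/n}/(n+1)$. Also $s^2/n\le5(k+1)$. From $\E_nK_r^2=\binom nr$ we get $K_r^2\le\binom nr(n+1)e^{5(k+1)}$ on $\Lambda$. As $K_r(n)=\binom nr\ge\binom n{r_1}$, it suffices to show that $\rho^2\binom n{r_1}\ge(n+1)e^{5(k+1)}$.

By Lemma~\ref{lem:local}(d), $\rho=\Omega((k+1)!/n^{k+1})$. Also $\binom n{r_1}=\Omega(n^{r_1}/r_1!)$ and $r_1!\le4^{k+1}((k+1)!)^2r_1^{2m_1}$. Using $n/r_1\ge n^{1/3}$, we find
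\[
\rho^2\binom n{r_1}=\Omega\big(4^{-k-1}n^{2m_1/3}\big)=\Omega\big(n^{4/3}e^{(20/3-\ln4)(k+1)}\big).
\]
This is enough, since $20/3-\ln4>5$.
\end{IEEEproof}

\begin{lem}\label{lem:primal}
If $k^2\le(1-\e)n$ for a fixed $\e>0$, then $\nu_\sigma$ is feasible.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:nuexact} and Lemma~\ref{lem:high}, only even $r=2k+2+2l<r_1$ with $l\ge0$ remain. Divide $r!K_r$ by $(t^2-n^2)f$, with quotient $R$ and remainder $P$. The divisor vanishes on the support of $\nu_\sigma$, and $\E_nK_r=0$. Hence
\[
r!\int K_r\,d\nu_\sigma=\E_nP=\E_n[(n^2-t^2)fR]=n(n-1)\E_N[fR].
\]
It suffices to show that the even polynomial $R$ has nonnegative coefficients. For then $f\cdot(R-R(s))\ge0$ on $\cL$, and $\E_N[fR]\ge R(s)\Delta\ge0$.

Let $\xi$ run over the squares of the positive zeros of $K_r$. Then $R=\sum_{i\le l}e_it^{2(l-i)}$, where
\[
\sum_{i\ge0}e_iw^i=\frac{\prod_\xi(1-\xi w)}{(1-n^2w)\prod_{z\in Z}(1-z^2w)}=\exp\sum_{m\ge1}\frac{p_mw^m}m,\qquad p_m=n^{2m}+\sum_{z\in Z}z^{2m}-\sum_\xi\xi^m .
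\]
We have $\sum\xi\le nr_1^2/2=2k^2n+o(n^2)$. Lemma~\ref{lem:local}(c) gives
\[
p_1\ge n^2-k^2n-o(n^2)>0 .
\]
Each $\xi$ is at most $4r_1n=o(n^2)$, so $\sum\xi^m\le(\max\xi)^{m-1}\sum\xi\le n^{2m}$ for all $m\ge2$. Thus every $p_m$ is nonnegative, and so is every $e_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Otherwise there is a sequence of counterexamples with $n\to\infty$ and $s\le2(1-\e)n^{3/4}$. By Lemma~\ref{lem:local}(b), $k^2\le(1-\e)n$ for large $n$. Lemma~\ref{lem:primal} then gives $B_{LP}(n,d)\ge1/\rho(\sigma)=L(n,d)$. Lemma~\ref{lem:dual} and \eqref{eq:weak} give $B_{LP}(n,d)\le L(n,d)$. Together with Lemma~\ref{lem:reduce}, this is a contradiction.
\end{IEEEproof}

\section{Asymptotic LP bound beyond the threshold}

Let $X_\lambda$ be a Poisson random variable with mean $\lambda>0$, and let $\N=\{0,1,\dots\}$. Define
\[
\Phi_D(\lambda)=\lambda^{-D}\inf\{\E\,p(X_\lambda):\ p\text{ monic of degree }D,\ p\ge0\text{ on }\N\},\qquad\Phi(\lambda)=\inf_{D\ge0}\Phi_D(\lambda).
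\]

\begin{thm}\label{thm:beyond}
Fix $c,\e>0$. Let $n\to\infty$, with $n$ and $d=n/2-(c+o(1))n^{3/4}$ even, and suppose that $|s^2-x_j^2|\ge\e N$ for all $j$. Then for large $n$ the integer $k$ is determined by $x_k<s<x_{k+1}$, and
\[
B_{LP}(n,d)=\big(\Phi(c^4)+o(1)\big)L(n,d),\qquad L(n,d)=(1+o(1))\binom n{k+1}\left|\frac{K^{(n-2)}_{k-1}(s)}{K^{(n-2)}_{k+1}(s)}\right|.
\]
Moreover $\Phi(c^4)>0$.
\end{thm}

By Fact~\ref{f:zeros}(b), the hypothesis excludes only an $O(\e)$ fraction of the even distances on this scale. Comparison with Theorem~\ref{thm:exact} shows that $\Phi=1$ on $(0,1)$. The square of the monic Charlier polynomial of degree $m$ has mean $m!\lambda^m$, so $\Phi(\lambda)\le m!/\lambda^m$ for every $m$. In particular $\Phi(c^4)\le c^{-4}<1$ for $c>1$, and Theorem~\ref{thm:exact} fails if $1-\e$ is replaced by $1+\e$. For spherical codes, Levenshtein's bound is known to become improvable at degrees of order $\sqrt n$; see~\cite{BDB}. Theorem~\ref{thm:beyond} determines the full size of the corresponding improvement for our LP.

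We assume the hypotheses of Theorem~\ref{thm:beyond} throughout this section and put $\lambda=c^4$. By Lemma~\ref{lem:local}(b), $k\to\infty$ and $k^2/N\to\lambda$. We first evaluate $L(n,d)$ by comparing $f$ with Levenshtein's polynomial. Define the rational function
\[
\theta_0(y)=-\frac{q_{k+1}(\sqrt y)}{b_k\,q_{k-1}(\sqrt y)}.
\]

\begin{lem}\label{lem:theta}
We have $x_k<s<x_{k+1}$ and $\theta=\theta_0(s^2)+o(1)=\Theta(1)$. On $[x_k^2,x_{k+1}^2]$, $-\theta_0'=\Theta(1/N)$.
\end{lem}
\begin{IEEEproof}
By interlacing, $q_{k-2}/q_{k-1}$ has simple poles with positive residues. Since $q_{k+1}=(t^2-b_k)q_{k-1}-b_{k-1}tq_{k-2}$, we get
\[
-b_k\theta_0'(y)=1+\sum_i\frac{c_i}{(y-\xi_i)^2},\qquad c_i>0,\quad\xi_i\le x_{k-1}^2.
\]
By Fact~\ref{f:zeros}(b), this varies by a bounded factor on $[x_k^2,x_{k+1}^2]$. The interval has length $\Theta(N)$, and $\theta_0$ falls from $1$ to $0$ on it. This proves the last claim.

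For $y\ge x_k^2$ let $g_y=(q_{k+1}+b_k\theta_0(y)q_{k-1})/(t^2-y)$, a monic polynomial of degree $k-1$. If $\deg p\le k-2$, then $p$ is orthogonal to $(t^2-y)g_y$, and $\E_N[(t^2-y)p^2]\le0$ by Fact~\ref{f:zeros}(a). So every monic $g$ of degree $k-1$ satisfies
\begin{equation}\label{eq:lev}
\E_N[(t^2-y)g^2]\le\E_N[(t^2-y)g_y^2]=H_k\theta_0(y).
\end{equation}
Applying \eqref{eq:exact} to $(t^2-s^2)g_{s^2}^2$, which is nonpositive on $[-s,s]$, gives $\theta_0(s^2)\le\theta$.

In the other direction, $A_2$ vanishes at $\pm s$, so \eqref{eq:exact} and \eqref{eq:small} give $\E_N[(t^2-s^2)G_2^2]\ge\Delta-81\kappa^2\|A_2\|\|G_2\|$. Put $y=s^2-81\kappa^2\|A_2\|/\|G_2\|$, so that $\E_N[(t^2-y)G_2^2]\ge\Delta$. By Lemma~\ref{lem:beta}, $s^2-y=O(\kappa^2kN)/(\sum\beta_i^2)^{1/2}=o(N)$. Since $s\ge x_k$, the hypothesis gives $s^2\ge x_k^2+\e N$, and so $y\ge x_k^2$. Now \eqref{eq:lev} gives $\theta_0(y)\ge\theta>0$, which forces $y<x_{k+1}^2$. By the hypothesis again, $s^2\le x_{k+1}^2-\e N$. The estimate for $\theta_0'$ yields $\theta_0(s^2)=\Omega(\e)$ and $\theta_0(y)=\theta_0(s^2)+o(1)$.
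\end{IEEEproof}

\smallskip
We will use one more estimate. We have $\E_N[t^{2l}f]=s^{2l}\Delta+\sum_{i<l}s^{2(l-1-i)}\ip{t^iA_1}{t^iA_2}$. So Fact~\ref{f:bern} and Lemmas~\ref{lem:local} and~\ref{lem:theta} give a constant $C$ with
\begin{equation}\label{eq:mom}
|\E_N[t^{2l}f]|\le(CkN)^l\,\E_Nf\qquad(1\le l\le k).
\end{equation}

\begin{lem}\label{lem:upper}
$B_{LP}(n,d)\le(\Phi(\lambda)+o(1))L(n,d)$.
\end{lem}
\begin{IEEEproof}
Fix a monic $p$ of degree $D$ with $p>0$ on $\N$. Requiring strict positivity does not change $\Phi$. Write $p(l)=\sum_{i=0}^DQ_i\,(l)_{D-i}$ and $Q(z)=\sum_iQ_iz^i$. Then $Q_0=1$, and $Q(z)=z^D\E\,p(X_{1/z})>0$ for $z>0$. We show that
\[
F(t)=f(t)\,Q\Big(\frac{t^2}{k^2N}\Big)
\]
is a certificate. It has the same sign as $f$, and $\E_NF=(1+O(1/k))\Delta$ by \eqref{eq:mom}. Lemma~\ref{lem:dual}(a) therefore covers even $r\le k/9$.

Let $r=2k-2m>k/9$ with $m\ge1$, and let $1\le i\le D$. The polynomial $t^{2i}h_r$ is a combination of the $h_{r'}$ with $|r'-r|\le2i$, with coefficients $O((kN)^i)$. For these $r'$, Lemma~\ref{lem:dual}(b) gives $|\ip f{h_{r'}}|=O((k/m)^i)\ip f{h_r}$. Thus $\ip F{h_r}=(1+O(1/m))\ip f{h_r}$, which is positive once $m$ exceeds a constant.

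It remains to treat each fixed $m\ge-D$. For $r=O(k)$ we have $t^2q_r=q_{r+2}+O(kN)q_r+O(k^2N^2)q_{r-2}$. With Lemma~\ref{lem:dual}(c), this shows that the coefficient of $q_{2k-2m}$ in $t^{2i}f$ is $(1+o(1))(k^2N)^{m+i}/(m+i)!$ if $m+i\ge0$, and zero otherwise. Its coefficient in $F$ is therefore
\[
(k^2N)^m\Big(\sum_{i\ge\max(0,-m)}\frac{Q_i}{(m+i)!}+o(1)\Big)=(k^2N)^m\Big(\frac{p(m+D)}{(m+D)!}+o(1)\Big)>0 .
\]

So $F$ is a certificate. We have $F(n)=(Q(1/\lambda)+o(1))f(n)$, and $\E_NF=(1+o(1))\E_nf$ by Lemma~\ref{lem:local}(d). By \eqref{eq:weak}, $\limsup B_{LP}(n,d)/L(n,d)\le Q(1/\lambda)=\lambda^{-D}\E\,p(X_\lambda)$. Take the infimum over $p$.
\end{IEEEproof}

\smallskip
For the lower bound we mix $\sigma$ with small multiples of $\sigma_{k-1},\sigma_{k-2},\dots$ from Lemma~\ref{lem:quad}. The next lemma supplies the proportions.

\begin{lem}\label{lem:poisson}
For every $\zeta>0$ there are $M\ge0$ and $\eta_0=1$, $\eta_1,\dots,\eta_M\ge0$, depending only on $\lambda$ and $\zeta$, such that $\Phi(\lambda)\sum_m\eta_m\le1+\zeta$ and
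\[
\inf_{j\ge-M}Y_j>0,\qquad\text{where}\quad Y_j=\sum_{m=0}^M\eta_m\sum_{l=0}^{j+m}\frac{(-\lambda)^l}{l!}.
\]
\end{lem}
\begin{IEEEproof}
Fix $D\ge2$ with $\sum_{l>D}(\lambda+1)^l/l!<e^{-\lambda-1}$, and let $\mu\in(\lambda,\lambda+1)$. The infimum defining $\Phi_D(\mu)$ is attained on a compact convex set, because a bound on $\E\,p(X_\mu)$ bounds $p(0),\dots,p(D-1)$. In particular $\Phi_D(\mu)>0$. Let $p$ be an extreme minimizer. It has $D$ distinct zeros in $\N$. Otherwise we could add and subtract a small nonzero polynomial of degree less than $D$ that vanishes at its zeros in $\N$.

Let $\ell_a$ be the Lagrange basis polynomials for these zeros $a$. Put $\pi(a)=\E\,\ell_a(X_\mu)$, and $\pi=0$ elsewhere. Adding a small positive multiple of $\ell_a$ keeps $p$ nonnegative on $\N$, so $\pi\ge0$ by minimality. Define
\[
m_i=\mu^{-i}\sum_a\pi(a)(a)_i\quad(i\ge0),\qquad m_i=1\quad(i<0).
\]
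Since $\E(X_\mu)_i=\mu^i$, we have $m_i=1$ for $i<D$ and $m_D=1-\Phi_D(\mu)$. Also $m_i=0$ for large $i$.

\noindent\textbf{Claim:} $m_i\ge m_{i+1}$ for all $i\ge0$.

Let $\pi'(l)=\mu\pi(l)-(l+1)\pi(l+1)$ for $l\in\N$. Then $\sum_l\pi'(l)(l)_i=\mu^{i+1}(m_i-m_{i+1})$, so $\pi'$ annihilates polynomials of degree at most $D-2$. Let $a^*$ be the largest zero of $p$, and put $W(l)=p(l)/(l-a^*)$. We have $\pi'W\ge0$ on $\N$. Indeed, both factors are nonnegative at $a^*$, and $\pi'=0$ beyond $a^*$. Below $a^*$, either $W(l)=0$, or $W(l)<0$ and $\pi(l)=0$. Subtracting from $(l)_i$ its interpolant at the zeros of $W$ gives
\[
\sum_l\pi'(l)(l)_i=\sum_{l:\,W(l)\ne0}\pi'(l)W(l)\,d_i(l),
\]
where $d_i(l)$ is the divided difference of $(\cdot)_i$ at $l$ and the zeros of $W$. A divided difference at distinct points of $\N$ is a convex combination of divided differences of the same order at consecutive points of $\N$. For a falling factorial the latter are nonnegative. This proves the claim.

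Set $\eta_j=(m_{D-1+j}-m_{D+j})/\Phi_D(\mu)\ge0$ for $j\ge0$, and let $M$ be the last index with $\eta_M>0$. Then $\eta_0=1$ and $\sum\eta_j=1/\Phi_D(\mu)$. With $\eta(w)=\sum_j\eta_jw^{-j}$, the coefficient of $w^j$ in $\Phi_D(\mu)\eta(w)e^{-\mu w}/(1-w)$ is
\[
\sum_{l\ge0}\frac{(-\mu)^l}{l!}\,m_{D-1-j+l}.
\]
If $i=D-1-j\ge0$, the binomial theorem shows that this equals $\mu^{-i}i!\,\pi(i)\ge0$. If $j\ge D$, it is at least $e^{-\mu}-\sum_{l>D}\mu^l/l!>0$, since all $m_i$ lie in $[0,1]$.

The series $\sum_jY_jw^j$ is $\eta(w)e^{-\mu w}/(1-w)$ times $e^{(\mu-\lambda)w}$. Hence $Y_j>0$ for all $j\ge-M$. Also $Y_j\to e^{-\lambda}\sum\eta_m>0$, so the infimum is positive. Finally, comparing the Poisson weights term by term gives $\Phi_D(\mu)\ge(\lambda/\mu)^De^{\lambda-\mu}\Phi(\lambda)$. It remains to take $\mu$ close to $\lambda$.
\end{IEEEproof}

\smallskip
For a probability measure $\omega$ on $\Lambda$ put $u_r(\omega)=\int q_r\,d\omega/(N)_r$. We have the identity
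\[
\frac{K_r}{\binom nr}-\frac{K_{r+2}}{\binom n{r+2}}=\frac{(n^2-t^2)\,q_r}{n(n-1)(N)_r}.
\]
Indeed, the left side vanishes at $\pm n$ and is $\E_n$-orthogonal to all degrees below $r$, and the leading coefficients agree. Integrating and summing gives, for even $r\ge2$,
\begin{equation}\label{eq:tele}
\binom nr^{-1}\int K_r\,d\nu_\omega=-\sum_{2\le i<r,\ i\text{ even}}u_i(\omega).
\end{equation}
Let $\omega_0=\sigma$ and $f_0=f$. For fixed $m\ge1$ let $\omega_m=\sigma_{k-m}$ and $f_m=f_{Z_{k-m}}$.

\begin{lem}\label{lem:pattern}
Fix $m\ge0$, and put $j=k-m$ and $U_m=\E_Nf_m/(N)_{2j}$. Then $\E_Nf_m=\Theta(H_j)$ is positive, $\rho(\omega_m)=(e^{-\lambda}+o(1))U_m$, and
\[
\sum_{l=0}^{j}\Big|u_{2j+2l}(\omega_m)+U_m\frac{(-\lambda)^l}{l!}\Big|=o(U_m).
\]
\end{lem}
\begin{IEEEproof}
We first check four properties of $f_m$: $\E_Nf_m=\Theta(H_j)$ is positive; $\E_nf_m=(1+o(1))\E_Nf_m$; the squares of its $j$ nodes sum to $(1+o(1))k^2N$; and \eqref{eq:mom} holds for $f_m$. For $m=0$ these are already proved.

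Let $m\ge1$. Since $f_m\ge0$ on $\Lambda$, the set $Z_j$ consists of pairs of adjacent points of $\Lambda$, together with $\min\Lambda$ if $j$ is odd. Splitting the pairs as before gives $f_m=P_1P_2$, where $P_\iota$ is monic of degree $j$ and has a root within $4$ of each point of $\pm Z_j$. The measure $\sigma_j$ agrees with $\E_N$ up to degree $2j-1$. So the proof of \eqref{eq:small} gives $|\ip{P_\iota}p|=|\int P_\iota p\,d\sigma_j|\le9\kappa\|P_\iota\|\|p\|$ for $\deg p<j$. Hence $\|P_\iota/\sqrt{H_j}-h_j\|=O(\kappa)$. As in Lemma~\ref{lem:local}(c,d), it follows that $\E_Nf_m$ and $\E_nf_m$ are both $(1+O(\kappa))H_j$, and that $\sum_{Z_j}z^2=j^2N+O(jN)$. Fact~\ref{f:bern}, applied to $\ip{t^lP_1}{t^lP_2}$, gives \eqref{eq:mom}.

Now $f_m(n)=n^{2j}e^{-\lambda+o(1)}$ and $(N)_{2j}=n^{2j}e^{-2\lambda+o(1)}$. By \eqref{eq:nuexact}, $\rho(\omega_m)=\E_nf_m/f_m(n)=(e^{-\lambda}+o(1))U_m$.

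For $0\le l\le j$, let $R$ be the quotient of $q_{2j+2l}$ by $f_m$. As in Lemma~\ref{lem:primal}, $\int q_{2j+2l}\,d\omega_m=-\E_N[f_mR]$. Here
\[
R=\sum_{i\le l}e_iN^{2i}t^{2(l-i)},\qquad\sum_{i\ge0}e_iw^i=\frac{\prod_\xi(1-\xi w/N^2)}{\prod_z(1-z^2w/N^2)},
\]
where $\xi$ runs over the squares of the positive zeros of $q_{2j+2l}$ and $z$ over the nodes of $f_m$. Uniformly in $l$, each $\xi$ and $z^2$ is $o(N^2)$, and their sums are $O(N^2)$. So this function of $w$ is analytic and bounded on $|w|\le4$, and $e_i=O(4^{-i})$. For fixed $l$ we have $\sum\xi-\sum z^2=(\lambda+o(1))N^2$. The function then tends to $e^{-\lambda w}$ uniformly on the disc, and $e_l\to(-\lambda)^l/l!$. By \eqref{eq:mom},
\[
u_{2j+2l}(\omega_m)=-U_m\,\frac{N^{2l}}{(N-2j)_{2l}}\Big(e_l+O\big(4^{-l}k/N\big)\Big).
\]
The fraction is at most $2^l$ and tends to $1$ for fixed $l$. Dominated convergence completes the proof.
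\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:beyond}]
Lemmas~\ref{lem:local}(d) and~\ref{lem:theta} identify $k$ and give $L(n,d)=(1+o(1))\binom nk/\theta_0(s^2)$. Substituting $q_j=j!K_j^{(N)}$ gives the stated formula for $L(n,d)$.

Take $\eta_0,\dots,\eta_M$ from Lemma~\ref{lem:poisson}, and put
\[
\omega=\frac1V\sum_{m=0}^M\eta_m\frac{U_0}{U_m}\,\omega_m,\qquad V=\sum_{m=0}^M\eta_m\frac{U_0}{U_m}.
\]
By Lemma~\ref{lem:pattern}, $U_0/U_m=O((k/N)^m)$. So $V=1+o(1)$, and
\[
\rho(\omega)=(1+o(1))\rho(\sigma)\sum_m\eta_m=\frac{(1+o(1))\sum_m\eta_m}{L(n,d)}.
\]
Thus $\nu_\omega$ is a probability measure, and Lemma~\ref{lem:high} covers its constraints with $r\ge r_1$. Since $\omega\in\cM_{k-M}$, \eqref{eq:nuexact} covers those with $r\le2k-2M$. For $r=2k+2+2j<r_1$ with $j\ge-M$, \eqref{eq:tele} and Lemma~\ref{lem:pattern} give, uniformly in $j$,
\[
\binom nr^{-1}\int K_r\,d\nu_\omega=\frac{U_0}V\big(Y_j+o(1)\big)>0 .
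\]
Hence $\nu_\omega$ is feasible, and
\[
\liminf\frac{B_{LP}(n,d)}{L(n,d)}\ge\frac1{\sum_m\eta_m}\ge\frac{\Phi(\lambda)}{1+\zeta}.
\]
By Lemma~\ref{lem:upper}, the first inequality shows that $\Phi(\lambda)>0$. Letting $\zeta\to0$ and using Lemma~\ref{lem:upper} again proves the theorem.
\end{IEEEproof}

\end{document}
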